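\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Lower Bounds for Convex Relaxations of Piecewise Linear Valued Constraint Satisfaction Problems with Fixed Number of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bodirsky, Mamino, and Viola minimise a sum of piecewise linear cost functions in $d$ variables by solving linear programs over the $O(k^d)$ faces cut out by the $k$ hyperplanes of the input. We prove, for every fixed $d\geq2$ and without complexity assumptions, that this is optimal among convex relaxations whose feasible regions depend only on the hyperplanes. For an explicit set of $k$ hyperplanes, every such linear or second-order cone relaxation that approximates the minimum within a constant factor has size $\Omega(k^d)$. For every $\varepsilon>0$, another explicit set forces size $k^{d-\varepsilon}$ for semidefinite relaxations. The hard instances are sums of a bounded number of $\{0,1\}$-valued cost functions with $O(k)$ pieces.
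\end{abstract}

\section{Introduction}

In a \emph{valued constraint satisfaction problem} (\emph{VCSP}) one has to minimise a sum of cost functions, each applied to some of the given variables. For \emph{piecewise linear} (\emph{PL}) cost functions over $\Q$ this problem is NP-hard. Bodirsky, Mamino, and Viola~\cite{BMV} showed that it can be solved in polynomial time when the number $d$ of variables is fixed. Their algorithm collects the $k$ hyperplanes that bound the pieces of the cost functions and lists the polyhedral sets into which they divide $\Q^d$. There are at most\footnote{The proof in~\cite{BMV} calls this bound linear in $k$. Its degree is $d$, which does not affect polynomiality.}
\[\tau_d(k)=\sum_{i=0}^d2^i\binom ki=\Theta(k^d)\]
of these sets. The algorithm then solves a linear program over each of them. The feasible regions of these programs depend only on the hyperplanes, and the costs enter only through the objective functions.

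The bound $\tau_d(k)$ is attained, but this does not show that so many programs or constraints are needed, because additional variables can make a linear program much smaller. For example, $k$ axis-parallel hyperplanes can produce $\Theta(k^d)$ polyhedral sets, and yet one linear program with $O(k)$ constraints minimises all sums of unary step functions defined by them. It is natural to ask whether linear, or at least semidefinite, programming always allows some saving.

Several lower bounds are known for related problems. Froese, Grillo, Hertrich, and Stargalla~\cite{FGHS} show that maximising a two-layer ReLU network needs time $k^{\Omega(d)}$ under the Exponential Time Hypothesis. For halfspace discrepancy, Munteanu, Omlor, and Phillips~\cite{MOP} rule out time $k^{d-\varepsilon}$ under a conjecture on affine degeneracy testing. Building on~\cite{ES}, they also prove an unconditional bound $\Omega(k^d)$ for algorithms that only make sidedness queries. The recent refutation of the 3SUM hypothesis~\cite{AV} is a reason to look for unconditional bounds in other models. For the size of linear and semidefinite programs, the study of such bounds was started by Yannakakis~\cite{Yan}, and strong results are known for combinatorial problems with a growing number of variables~\cite{FMPTW,Rot,CLRS,LRS}. They include the recent exponential bounds of~\cite{KL} and~\cite{BI}; the latter are also obtained through bounded independence. Kwan, Sauermann, and Zhao~\cite{KSZ} construct polytopes with $N$ vertices and dimension $N^{o(1)}$ whose linear formulations have size $N^{1-o(1)}$. We do not know of an earlier result that determines the size of formulations for hyperplane arrangements in fixed dimension.

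In this paper, we prove that in the worst case the saving is at most a constant factor for linear programs, and at most a factor $k^{o(1)}$ for semidefinite programs. We fix $d\geq2$ and consider relaxations whose feasible regions may depend arbitrarily on the hyperplanes, and whose objective functions may depend arbitrarily on the instance, provided that they represent its costs correctly. Theorem~\ref{thm:main} gives the lower bound $\Omega(k^d)$ whenever every constraint is a convex condition on a bounded number of affine forms. This covers linear and second-order cone programs, and it already holds for five families of parallel lines in the plane. Theorem~\ref{thm:sdp} gives the lower bound $k^{d-\varepsilon}$ for arbitrary semidefinite programs. Both theorems apply to every constant approximation factor. They concern the size of relaxations and do not bound the running time of general algorithms.

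\section{Preliminaries}

We write $[n]$ for $\{1,\dots,n\}$ and $A\succeq0$ if the symmetric matrix $A$ is positive semidefinite. The number $d\geq2$ of variables is fixed throughout. We begin with the instances.

\begin{definition}
Let $\HH$ be a finite set of hyperplanes in $\Q^d$. A \emph{face} of $\HH$ is a non-empty set obtained by choosing, for each hyperplane, either the hyperplane or one of its two open half spaces, and intersecting the chosen sets. An \emph{$\HH$-instance} is a sum $\phi$ of cost functions $\Q^d\to\Q$ that are affine on every face. A cost function is \emph{simple} if it equals $0$ on a union of mutually parallel hyperplanes from $\HH$, and $1$ elsewhere. An instance is \emph{simple} if all its cost functions are simple.
\end{definition}

If $|\HH|=k$, then a simple cost function has at most $2k+1$ pieces, each given by at most two linear constraints. Our hard instances therefore take only $O(k\log k)$ bits in the representation of~\cite{BMV}. Moreover, the simple instances span a vector space of dimension at most $k+1$, so counting dimensions cannot give a superlinear lower bound.

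\begin{definition}
Let $E$ be a finite-dimensional real affine space and let $s\geq1$. A \emph{region of width $b$ and size $s$} is a non-empty set
\[K=\{u\in E\mid \Lambda_j(u)\in C_j\text{ for all }j\in[s]\},\]
where the maps $\Lambda_j\colon E\to\R^b$ are affine and the sets $C_j\subseteq\R^b$ are convex. A \emph{semidefinite region of size $s$} is a non-empty set $K=\{u\in E\mid\Lambda(u)\succeq0\}$, where $\Lambda$ is an affine map into the symmetric $s\times s$ matrices.
\end{definition}

Variables and linear equations are not counted. A polyhedron with $s$ inequalities is a region of width $1$, and also a semidefinite region, of size $s$. A second-order cone in $\R^n$ can be expressed with fewer than $n$ three-dimensional cones and additional variables~\cite{BN}. Hence a second-order cone program is a region of width $3$ whose size is at most the total dimension of its cones.

The next definition is the usual one (see~\cite{CLRS,LRS,BPZ}), extended to lists of programs so that it includes the algorithm of~\cite{BMV}.

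\begin{definition}
A \emph{relaxation} of a set $\Phi$ of instances consists of
\begin{itemize}
\item regions $K_1,\dots,K_m$;
\item for every $x\in\Q^d$, an index $i(x)\in[m]$ and a point $u(x)\in K_{i(x)}$;
\item for every $\phi\in\Phi$, affine functions $L_{\phi,i}$ on $K_i$, for $i\in[m]$, such that $L_{\phi,i(x)}(u(x))=\phi(x)$ for all $x\in\Q^d$.
\end{itemize}
Its \emph{size} is the sum of the sizes of the regions. It has \emph{width $b$}, or is \emph{semidefinite}, if all its regions are of that kind. The \emph{value} of $\phi$ is
\[\val(\phi)=\min_{i\in[m]}\ \inf_{u\in K_i}L_{\phi,i}(u).\]
We always have $\val(\phi)\leq\inf\phi$. The relaxation is \emph{exact} if equality holds for all $\phi\in\Phi$.
\end{definition}

None of these data has to be computable. A mixed-integer program with $s$ constraints and $a$ binary variables is a list of at most $2^a$ regions, of total size at most $2^as$. The following upper bound is the algorithm of~\cite{BMV} in this language.

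\begin{proposition}\label{prop:upper}
For every set $\HH$ of $k$ hyperplanes, the set of all $\HH$-instances has an exact relaxation of width $d$ and size at most $\tau_d(k)$. It also has an exact relaxation by polyhedra of size $O(k^d)$.
\end{proposition}

\begin{proof}
Take as regions the closures in $\R^d$ of the faces, let $u(x)=x$, and let $L_{\phi,i}$ be the affine function that agrees with $\phi$ on the $i$-th face. This relaxation is exact, and each region is a single constraint of width $d$.

Now describe each region, within its affine hull, by its facets. A face of dimension $j$ spans one of at most $\binom k{d-j}$ flats. Such a flat contains at most $\tau_j(k)$ faces, and each of its faces of dimension $j-1$ borders at most two of its faces of dimension $j$. So there are at most $\sum_j2\binom k{d-j}\tau_j(k)=O(k^d)$ facets in total.
\end{proof}

For the lower bounds we need a form of the factorisation theorem~\cite{Yan,FMPTW,GPT}. We use the following consequence of~\cite[Corollary~16.4.1]{Roc}. If finitely many convex sets have a common interior point, then every affine function that is non-negative on their intersection is a sum of affine functions, one for each set, that are non-negative on the respective sets.

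\begin{lemma}\label{lem:fact}
Consider a relaxation of size $s$ of a finite set $\Phi$ such that $\val(\phi)\geq\delta$ for all $\phi\in\Phi$. Let $X\subseteq\Q^d$ be finite.
\begin{enumerate}
\item If the relaxation has width $b$, then the matrix $(\phi(x)-\delta)_{x\in X,\phi\in\Phi}$ is a sum of $s$ entrywise non-negative matrices of rank at most $b+1$.
\item If the relaxation is semidefinite, then there are matrices $A_x,B_\phi\succeq0$ of order at most $2s$ such that $\phi(x)-\delta=\Tr(A_xB_\phi)$ for all $x\in X$ and $\phi\in\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a region $K=K_i$ and replace its ambient space $E$ by the affine hull of $K$. Then $K$ has an interior point $u_0$, and $L_{\phi,i}-\delta$ is non-negative on $K$.

In the first case, $u_0$ is interior to every set $\Lambda_j^{-1}(C_j)$. So $L_{\phi,i}-\delta=\sum_jL_{\phi,i,j}$, where $L_{\phi,i,j}$ is affine and non-negative on $\Lambda_j^{-1}(C_j)$. This set is a union of fibres of $\Lambda_j$. Hence $L_{\phi,i,j}$ is constant on these fibres, and is an affine function of $\Lambda_j(u)$. The matrix with entry $L_{\phi,i,j}(u(x))$ if $i(x)=i$, and $0$ otherwise, is therefore non-negative and has rank at most $b+1$. Summing over $i$ and $j$ proves the claim.

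In the second case, let $v\in\ker\Lambda(u_0)$. The affine function $v^T\Lambda(u)v$ is non-negative on $K$ and vanishes at $u_0$, so it vanishes on $K$. Thus $\Lambda(u)v=0$ on $K$, and hence on $E$. After restricting $\Lambda$ to the orthogonal complement of $\ker\Lambda(u_0)$, we may assume that $\Lambda(u_0)$ is positive definite. Strong duality~\cite{BN} gives $L_{\phi,i}(u)-\delta=\mu+\Tr(\Lambda(u)B)$ with $\mu\geq0$ and $B\succeq0$. Let the $i$-th diagonal block of $B_\phi$ be $(\mu)\oplus B$. Let the $i$-th diagonal block of $A_x$ be $(1)\oplus\Lambda(u(x))$ if $i(x)=i$, and $0$ otherwise.
\end{proof}

\section{Relaxations of Bounded Width}\label{sec:main}

We show that both bounds of Proposition~\ref{prop:upper} are optimal up to a constant factor. Let
\[t=2d(d-1),\qquad r=(t-1)(d-1)+2.\]
For $d=2$ we have $t=4$ and $r=5$.

\begin{theorem}\label{thm:main}
Let $d\geq2$ and $k\geq r^d$. There are an explicit set $\HH$ of at most $k$ hyperplanes in $\Q^d$ and a set $\Phi$ of simple $\HH$-instances with the following properties.
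\begin{enumerate}
\item Every $\phi\in\Phi$ is a sum of $r$ cost functions, and $\inf\phi\geq1$.
\item For all $b\geq1$ and $0<\delta\leq1$, every relaxation of $\Phi$ of width $b$ with $\val(\phi)\geq\delta$ for all $\phi\in\Phi$ has size at least $c\,\delta^{2d+b+2}k^d$, where $c>0$ depends only on $d$ and $b$.
\end{enumerate}
\end{theorem}

We label the hyperplanes at random, so that any $t$ labels are independent although every point has positive cost. We then test a factorisation against a signed density that pretends that some point has cost zero. Such pseudo-densities are the main tool of~\cite{CLRS,LRS}, and limited independence is a familiar source of integrality gaps (see, e.g.,~\cite{BGMT}). The labels come from the standard polynomial construction of $t$-wise independent variables~\cite{Jof}.

Let $q=\lfloor k/r^d\rfloor$ and $X=\{0,\dots,q-1\}^d$. Define
\[\ell_j(x)=x_1+jx_2+\dots+j^{d-1}x_d,\qquad U=\{0,\dots,r-1\}\times\{0,\dots,r^{d-1}q-1\}.\]
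Let $\HH$ consist of the hyperplanes $\ell_j(x)=z$ for $(j,z)\in U$. There are $r^dq\leq k$ of them. Every $x\in X$ lies on the $r$ hyperplanes indexed by
\[S_x=\{(j,\ell_j(x))\mid0\leq j<r\}\subseteq U.\]
By the Vandermonde determinant, any $d$ elements of $U$ lie together in $S_x$ for at most one $x\in X$.

\begin{lemma}\label{lem:labels}
There is a random vector $y\in\{0,1\}^U$ with the following properties.
\begin{enumerate}
\item Any $t$ coordinates are independent, and each coordinate is $0$ with the same probability $\gamma\geq1/(2r)$.
\item Let $x\in\Q^d$, and let $(j,z_j)\in U$ satisfy $|\ell_j(x)-z_j|<2^{-d}$ for $0\leq j<r$. Then every $y$ in the support has $y_{(j,z_j)}=1$ for some $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a prime $p$ with $k<p\leq2k$. Let $g$ be a polynomial of degree less than $t$ with independent uniform coefficients in $\{0,\dots,p-1\}$. Let $e_0=1$ and $e_j=0$ for $j>0$. Define $\theta_{(j,z)}\in\{0,\dots,p-1\}$ by
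\[\theta_{(j,z)}\equiv(-1)^j\binom{r-1}j\,g(j+rz)-e_j\pmod p.\]
Put $y_u=0$ if $\theta_u\leq(p-2)/r$, and $y_u=1$ otherwise.

The numbers $j+rz$ are distinct modulo $p$, and the binomial coefficients are non-zero modulo $p$. By interpolation, any $t$ of the $\theta_u$ are independent and uniform. Moreover,
\[\gamma=\frac{\lfloor(p-2)/r\rfloor+1}p\geq\frac{p-1}{rp}\geq\frac1{2r}.\]

For the second property, note that the $d$-th finite differences of $j\mapsto\ell_j(x)$ vanish. The $d$-th differences of $j\mapsto z_j$ are then integers of absolute value less than $1$, so they vanish too. Thus $z_j$ is given by a rational polynomial in $j$ of degree at most $d-1$. Consequently $g(j+rz_j)$ is given by a polynomial in $j$ of degree at most $(t-1)(d-1)=r-2$, and its $(r-1)$-th difference is zero. This means that
\[\sum_{j=0}^{r-1}\theta_{(j,z_j)}\equiv-1\pmod p.\]
If all $y_{(j,z_j)}$ were $0$, this sum would lie between $0$ and $p-2$, which is impossible.
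\end{proof}

Let $Y$ be the support of $y$. For $y\in Y$ put $Z_j=\{z\mid (j,z)\in U,\ y_{(j,z)}=0\}$. Let $f_j(x)$ be $0$ if $\ell_j(x)\in Z_j$ and $1$ otherwise, and define
\[\phi_y=f_0+\dots+f_{r-1},\qquad\Phi=\{\phi_y\mid y\in Y\}.\]
These instances are simple, and Lemma~\ref{lem:labels} shows that $\phi_y\geq1$ on all of $\Q^d$. For $x\in X$ we have $\phi_y(x)=\sum_{u\in S_x}y_u$.

In the rest of this section, expectations are over $y$. Put $\chi_u=(1-y_u)/\gamma-1$ and $\chi_T=\prod_{u\in T}\chi_u$. Then
\[\E\chi_u=0,\qquad|\chi_u|\leq2r,\qquad1+\chi_u\geq0,\qquad(1+\chi_u)y_u=0.\]
For $x\in X$ define
\[D_x=\sum_{T\subseteq S_x,\ |T|<d}\chi_T.\]
Let $\kappa=(2r)^{d-1}\sum_{i<d}\binom ri$. This constant bounds the number of terms of $D_x$, the absolute value of each term, and $|D_x|$.

Any $d$ labels are independent. Hence $\E D_x=1$, and $\E[D_xy_u]=\E[(1+\chi_u)y_u]=0$ for $u\in S_x$. It follows that
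\begin{equation}\label{eq:pseudo}
\E\big[D_x\cdot(\phi_y(x)-\delta)\big]=-\delta\qquad\text{for all }x\in X.
\end{equation}

The next lemma says that a fixed non-negative function can correlate negatively with only a few of the $D_x$. It is a bounded-independence relative of Chang's lemma on large Fourier coefficients~\cite{Cha}. The dependence $1/\beta$ is what makes Theorem~\ref{thm:main} tight.

\begin{lemma}\label{lem:few}
There is a constant $C$, depending only on $d$, with the following property. Let $\psi\colon Y\to[0,1]$ have mean $\beta>0$, and let $\eta>0$. Then $\E[D_x\psi]<-\eta\beta$ holds for at most $C\eta^{-2d}/\beta$ points $x\in X$.
\end{lemma}

\begin{proof}
Call $T\subseteq U$ \emph{heavy} if $1\leq|T|<d$ and $|\E[\chi_T\psi]|>\eta\beta/\kappa$. Let $Z$ be the union of the heavy sets.

Suppose that $S=S_x\cap Z$ has fewer than $d$ elements. The terms of $D_x$ with $T\subseteq S$ sum to $\prod_{u\in S}(1+\chi_u)\geq0$, and no other term is heavy. Hence $\E[D_x\psi]\geq-\eta\beta$. So every point to be counted has $|S_x\cap Z|\geq d$, and there are at most $|Z|^d$ such points.

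It remains to bound $|Z|$, which we may assume to be positive. Choose greedily heavy sets $T_1,\dots,T_L$ that cover $Z$, such that each contains an element outside all the previous ones. Then $|Z|\leq dL$. Let $G=\sum_i\pm\chi_{T_i}$, with the signs chosen so that
\[\E[G\psi]\geq L\eta\beta/\kappa.\]
Every monomial in the expansion of $G^{2d}$ involves at most $2d(d-1)=t$ labels. We may therefore compute $\E G^{2d}$ as if all labels were independent. In that case the summands of $G$ are martingale differences bounded by $\kappa$, since each contains a new factor of mean zero. Azuma's inequality gives $\Pr[|G|\geq\lambda]\leq2\exp(-\lambda^2/(2L\kappa^2))$, and integration gives
\[\E G^{2d}\leq2\,d!\,(2L\kappa^2)^d.\]
By H\"older's inequality and $0\leq\psi\leq1$,
\[(L\eta\beta/\kappa)^{2d}\leq\E[G^{2d}]\,\beta^{2d-1}\leq2\,d!\,(2L\kappa^2)^d\beta^{2d-1}.\]
Thus $L^d\leq2^{d+1}d!\,\kappa^{4d}\eta^{-2d}/\beta$, and the lemma follows from $|Z|^d\leq d^dL^d$.
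\end{proof}

The following argument is a variant of the hyperplane separation bound (see~\cite{Rot}), with matrices of bounded rank in place of rectangles.

\begin{proposition}\label{prop:matrix}
Let $0<\delta\leq1$. Suppose that $\phi_y(x)-\delta=\sum_{j=1}^sM_j(x,y)$ on $X\times Y$, where every $M_j$ is entrywise non-negative and has rank at most $b$. Then $s\geq c\,\delta^{2d+b+1}|X|$, where $c>0$ depends only on $d$ and $b$.
\end{proposition}

\begin{proof}
Put $\eta=\delta/(4r\kappa)$ and $m_j(x)=\E M_j(x,y)$. We have $M_j\leq r$ and $\sum_jm_j(x)\leq r$.

Fix $j$. Rows with $m_j(x)=0$ are zero and can be ignored. The other normalised rows $M_j(x,\cdot)/m_j(x)$ are unit vectors in a space of dimension at most $b$, with respect to the norm $\E|\cdot|$. By the usual volume argument, they can be partitioned into at most $(1+4/\eta)^b\leq(5/\eta)^b$ classes of diameter at most $\eta$.

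Consider one class, and choose $x_0$ in it with $m_j(x_0)$ maximal. The function $\psi=M_j(x_0,\cdot)/r$ takes values in $[0,1]$. Let $\beta$ be its mean. Every $x$ in the class satisfies
\[m_j(x)\leq r\beta\qquad\text{and}\qquad\E\Big|M_j(x,\cdot)-\frac{m_j(x)}\beta\psi\Big|\leq\eta\,m_j(x).\]
If $\E[D_x\psi]\geq-\eta\beta$, then
\[\E[D_xM_j(x,\cdot)]\geq-\eta\,m_j(x)-\kappa\eta\,m_j(x)\geq-2\kappa\eta\,m_j(x).\]
By Lemma~\ref{lem:few}, the class has at most $C\eta^{-2d}/\beta$ other points. For each of these we use $\E[D_xM_j(x,\cdot)]\geq-\kappa r\beta$. Together they contribute at least $-\kappa rC\eta^{-2d}$, whatever the value of $\beta$.

Summing over all classes and all $j$, and using~\eqref{eq:pseudo}, we obtain
\[-\delta|X|\geq-2\kappa\eta r|X|-s\,(5/\eta)^b\,\kappa rC\eta^{-2d}.\]
Since $2\kappa\eta r=\delta/2$, this gives $s\geq\delta\eta^{2d+b}|X|/(2\cdot5^b\kappa rC)$.
\end{proof}

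\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first property was established after Lemma~\ref{lem:labels}. For the second, apply Lemma~\ref{lem:fact} and then Proposition~\ref{prop:matrix} with rank $b+1$. Finally, $|X|=q^d\geq(k/(2r^d))^d$.
\end{proof}

\begin{remark}
The discontinuity of the cost functions plays no role. Replace $f_j(x)$ by $\min\{1,2^d\operatorname{dist}(\ell_j(x),Z_j)\}$. These functions are continuous and PL, and they are defined by at most $3k$ hyperplanes. Their values on $X$ are unchanged, and their sum is still at least $1$ everywhere by Lemma~\ref{lem:labels}. So the same lower bound holds for them.
\end{remark}

\begin{remark}
The convex hull of the indicator vectors of the sets $S_x$ is an explicit $0/1$ polytope with $N=q^d$ vertices and dimension $O(N^{1/d})$. The matrix $(\phi_y(x)-1)$ consists of slacks of valid inequalities at its vertices. By Proposition~\ref{prop:matrix} and~\cite{Yan}, every linear formulation of this polytope has $\Omega(N)$ inequalities. Compared with~\cite{KSZ}, the dimension is larger, but the trivial upper bound $N$ is met up to a constant factor.
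\end{remark}

\section{Semidefinite Relaxations}

We now allow a semidefinite constraint of unbounded order. The exponent $d$ in Proposition~\ref{prop:upper} remains optimal.

\begin{theorem}\label{thm:sdp}
Let $d\geq2$, $\varepsilon>0$, and $0<\delta\leq1$. For all sufficiently large $k$ there are an explicit set $\HH$ of at most $k$ hyperplanes in $\Q^d$ and a set $\Phi$ of simple $\HH$-instances with the following properties.
\begin{enumerate}
\item Every $\phi\in\Phi$ satisfies $\inf\phi\geq1$, and its number of cost functions depends only on $d$ and $\varepsilon$.
\item Every semidefinite relaxation of $\Phi$ with $\val(\phi)\geq\delta$ for all $\phi\in\Phi$ has size at least $k^{d-\varepsilon}$.
\end{enumerate}
\end{theorem}

The proof follows the strategy of Lee, Raghavendra, and Steurer~\cite{LRS}, which replaces one side of a factorisation by the square of a low-degree matrix polynomial. Their Theorem~1.8 loses more than a factor of two in the exponent, so we give a full argument that avoids this loss. The polynomials have degree of order $\log k$, which exceeds the independence available in Section~\ref{sec:main}. We therefore use different instances, in which the residues of $x$ select the variables of an unsatisfiable system of parity equations. Storing data in residues modulo primes goes back at least to~\cite{SM}.

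Fix an integer $w\geq2$ such that
\begin{equation}\label{eq:w}
\frac{d(w-1)}{w+d}>d-\varepsilon.
\end{equation}
Let $h=2dw^2$, $\Gamma=[h]\times[w]$, $V=[w]^h$, and $n=|V|$. We regard $V$ as the vertex set of a complete graph. For a vertex $v$ and an edge $e=\{v,v'\}$, put
\[\Gamma(v)=\{(i,v_i)\mid i\in[h]\},\qquad\Gamma(e)=\Gamma(v)\cap\Gamma(v').\]
Implied constants in this section depend only on $d$, $w$, and $\delta$.

Let $P$ be a large integer, and choose distinct primes $p_a\in[P,2P]$ for $a\in\Gamma$. Fix a map $\iota\colon\Gamma\to[d]$ whose fibres all have size $hw/d$. Define
\[N_j=\prod_{\iota(a)=j}p_a,\qquad X=\prod_{j=1}^d\{0,\dots,N_j-1\}.\]
The \emph{digits} of $x\in X$ are the residues $x[a]=x_{\iota(a)}\bmod p_a$ for $a\in\Gamma$. By the Chinese remainder theorem, the digits of a uniform $x\in X$ are independent and uniform.

Let $U$ be the set of pairs $(e,\xi)$, where $e$ is an edge and $\xi$ assigns a residue modulo $p_a$ to every $a\in\Gamma(e)$. For each edge $e$, a point $x\in X$ selects the pair in which $\xi$ agrees with the digits of $x$. Let $S_x\subseteq U$ be the set of selected pairs. Let $y$ be uniform in $\{-1,1\}^U$, and let $z_e=z_e(x,y)$ be the coordinate of $y$ at the pair selected for $e$. Fix signs $\sigma_v$, for $v\in V$, whose product is $-1$, and put
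\[\zeta_v(x,y)=\sigma_v\prod_{e\ni v}z_e.\]
Every edge has two ends, so $\prod_v\zeta_v=-1$.

For fixed $y$, the sign $\zeta_v$ depends only on the digits in $\Gamma(v)$. These can be read from the single linear form
\[\ell_v(x)=\sum_{a\in\Gamma(v)}\Big(\prod_{a'\in\Gamma(v)\setminus\{a\}}p_{a'}\Big)x_{\iota(a)},\]
because modulo $p_a$ this form is a fixed invertible multiple of $x[a]$. Let $f_v(x)=0$ if $\ell_v(x)=\ell_v(x')$ for some $x'\in X$ with $\zeta_v(x',y)=1$, and let $f_v(x)=1$ otherwise. Let $g_j(x)=0$ if $x_j\in\{0,\dots,N_j-1\}$, and let $g_j(x)=1$ otherwise. Define
\[\phi_y=\sum_{v\in V}f_v+\sum_{j=1}^dg_j,\qquad\Phi=\{\phi_y\mid y\in\{-1,1\}^U\}.\]
Outside $X$, some $g_j$ equals $1$. On $X$ we have $\phi_y=\sum_v(1-\zeta_v)/2$, which lies between $1$ and $n$. Hence $\inf\phi_y\geq1$.

The instances are simple with respect to the set $\HH$ of all hyperplanes $\ell_v(x)=\ell_v(x')$ and $x_j=x'_j$ with $x'\in X$. The forms $\ell_v$ take non-negative integer values of at most $h(2P)^{h+hw/d}$ on $X$, so
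\begin{equation}\label{eq:count}
|\HH|=O\big(P^{h+hw/d}\big).
\end{equation}

For $x\in X$ define
\[D_x=\sum_{W\subseteq V,\ |W|<n/4}\ \prod_{v\in W}\zeta_v.\]
Then $|D_x|\leq\kappa$, where now $\kappa=2^n$. The next lemma is Grigoriev's argument for parity equations~\cite{Gri} (see also~\cite{Sch}), specialised to the complete graph.

\begin{lemma}\label{lem:tseitin}
For every $x\in X$ we have $\E_y[D_x\cdot(\phi_y(x)-\delta)]=-\delta$. Moreover, $\E_y[D_xG^2]\geq0$ for every polynomial $G$ of degree at most $n^2/12$ in the variables $z_e$.
\end{lemma}

\begin{proof}
For fixed $x$, the $z_e$ are independent uniform signs. Write $z_T$ and $\sigma_W$ for the products over an edge set $T$ and a vertex set $W$. Let $\partial W$ be the set of edges leaving $W$. Then $\prod_{v\in W}\zeta_v=\sigma_Wz_{\partial W}$, which has mean zero unless $W$ is empty or equal to $V$. Hence $\E_yD_x=1$ and $\E_y[D_x\zeta_v]=1$ for all $v$. This proves the first claim.

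For edge sets $T,T'$ of size at most $n^2/12$, let $m(T,T')=\E_y[D_xz_Tz_{T'}]$. Write $T\sim T'$ if $T\triangle T'=\partial W$ for some $W$ with $|W|<n/4$. Such a $W$ is unique, and then $m(T,T')=\sigma_W$. Otherwise $m(T,T')=0$.

Suppose that $T\sim T'$ via $W$ and $T'\sim T''$ via $W'$. The set $W\triangle W'$ has size less than $n/2$, and its boundary $T\triangle T''$ has size at most $n^2/6$. Every set of size between $n/4$ and $n/2$ has boundary of size at least $3n^2/16>n^2/6$. So $|W\triangle W'|<n/4$. Therefore $\sim$ is an equivalence relation, and $m(T,T'')=m(T,T')\,m(T',T'')$ within each class. The matrix $m$ is thus block diagonal with positive semidefinite blocks of rank one, which proves the second claim.
\end{proof}

Call a set $R\subseteq U$ \emph{large at $x$} if $|R\cap S_x|>n^2/12$. The sets $\Gamma(e)$ were chosen so that this event determines nearly all digits of $x$.

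\begin{lemma}\label{lem:large}
A set $R\subseteq U$ with $|R|\leq L$ is large at a uniform $x\in X$ with probability at most $L^{hw}P^{-h(w-1)}$.
\end{lemma}

\begin{proof}
Let $T$ be a set of more than $n^2/12$ edges. Let $\Gamma_0$ be the set of elements of $\Gamma$ that lie in no $\Gamma(e)$ with $e\in T$, and let $c_i$ be the number of them with first coordinate $i$. For independent uniform $v,v'\in V$, the set $\Gamma(v)\cap\Gamma(v')$ avoids $\Gamma_0$ with probability
\[\prod_{i=1}^h(1-c_i/w^2)\leq\exp(-|\Gamma_0|/w^2).\]
This probability is at least $2|T|/n^2>1/6$. Hence $|\Gamma_0|<2w^2\leq h$.

Consequently, if $R$ is large at $x$, then $R\cap S_x$ contains a sequence of $hw$ pairs, possibly with repetitions, that together prescribe at least $h(w-1)$ digits. The set $R$ contains at most $L^{hw}$ such sequences. Each of them lies in $S_x$ with probability at most $P^{-h(w-1)}$.
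\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Suppose that $\phi_y(x)-\delta=\Tr(A_xB_y)$ for all $x\in X$ and all $y$, with $A_x,B_y\succeq0$ of order at most $\rho$. We claim that
\begin{equation}\label{eq:rho}
\rho=\Omega\big(P^{h(w-1)}/(\log P)^{hw}\big).
\end{equation}
We may assume that $\rho\leq P^{hw}$.

We first normalise the factorisation. After restricting to the range of $\E_xA_x$ and applying a congruence, we have $\E_xA_x=I$. Then $\Tr B_y=\E_x\phi_y(x)-\delta\leq n$. By Markov's inequality, $\Tr A_x\leq2\rho$ for at least half of the points $x\in X$. Put $A'_x=A_x$ for these points and $A'_x=0$ for the others, and define
\[F(y)=\E_x\big[D_x(y)A'_x\big].\]
Since $\E_xA'_x\preceq I$, the eigenvalues of $F(y)$ lie in $[-\kappa,\kappa]$. Lemma~\ref{lem:tseitin} gives $\E_y\Tr(F(y)B_y)\leq-\delta/2$. With $\alpha=\delta/(4n)$, it follows that
\[\E_y\max\{0,-\lambda_{\min}(F(y))\}\geq2\alpha.\]
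Hence $F(y)$ has an eigenvalue below $-\alpha$ with probability at least $\alpha/\kappa$.

Next we detect this eigenvalue with a polynomial. Let $Q(y)=(\kappa I-F(y))^\nu$ for a positive integer $\nu$. We have
\[\Tr\big((F+\tfrac\alpha2I)Q^2\big)=\sum_\lambda(\lambda+\tfrac\alpha2)(\kappa-\lambda)^{2\nu},\]
where $\lambda$ runs over the eigenvalues of $F$. Only eigenvalues above $-\alpha/2$ contribute positive terms. Therefore
\[\E_y\Tr\big((F+\tfrac\alpha2I)Q^2\big)\leq2\kappa\rho\,(\kappa+\tfrac\alpha2)^{2\nu}-\frac{\alpha^2}{2\kappa}(\kappa+\alpha)^{2\nu}.\]
We can choose $\nu=O(\log P)$ so that the right-hand side is negative. For a matrix-valued function $G$ of $y$, write $|G|$ for its pointwise Frobenius norm and $\|G\|^2=\E_y|G|^2$. Then $\|Q\|>0$ and
\begin{equation}\label{eq:neg}
\E_y\Tr(FQ^2)\leq-\tfrac\alpha2\|Q\|^2.
\end{equation}

We now bound the same quantity from below. The entries of $F$ have degree at most $\binom n2$ in $y$. So $Q=\sum_{|R|\leq L}\widehat Q(R)\,y_R$, where $y_R=\prod_{u\in R}y_u$ and $L=\nu\binom n2=O(\log P)$. Put $G_x=(A'_x)^{1/2}Q$, so that
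\[\E_y\Tr(FQ^2)=\E_x\E_y\big[D_x|G_x|^2\big]\qquad\text{and}\qquad\E_x\|G_x\|^2\leq\|Q\|^2.\]
Write $G_x=G_x^0+G_x^1$, where $G_x^1$ collects the terms whose set $R$ is large at $x$. Once the coordinates of $y$ outside $S_x$ are fixed, the entries of $G_x^0$ are polynomials of degree at most $n^2/12$ in the $z_e$. Lemma~\ref{lem:tseitin} thus gives $\E_y[D_x|G_x^0|^2]\geq0$. By orthogonality $\|G_x^0\|\leq\|G_x\|$. Since $|G_x|^2-|G_x^0|^2=\langle G_x^1,G_x+G_x^0\rangle$, we obtain
\begin{equation}\label{eq:cross}
\E_y\big[D_x|G_x|^2\big]\geq-2\kappa\,\|G_x^1\|\,\|G_x\|.
\end{equation}
Let $\pi=L^{hw}P^{-h(w-1)}$. Parseval's identity, the bound $A'_x\preceq2\rho I$, and Lemma~\ref{lem:large} give
\[\E_x\|G_x^1\|^2\leq2\rho\sum_{|R|\leq L}|\widehat Q(R)|^2\,\Pr_x[R\text{ is large at }x]\leq2\rho\pi\|Q\|^2.\]
Averaging~\eqref{eq:cross} over $x$ and applying the Cauchy--Schwarz inequality yields
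\[\E_y\Tr(FQ^2)\geq-2\kappa\sqrt{2\rho\pi}\,\|Q\|^2.\]
Comparing with~\eqref{eq:neg}, we get $\rho\geq\alpha^2/(32\kappa^2\pi)$, which proves~\eqref{eq:rho}.

Finally, given a large $k$, use~\eqref{eq:count} to choose $P=\Theta(k^{1/(h+hw/d)})$ with $|\HH|\leq k$. By Lemma~\ref{lem:fact} and~\eqref{eq:rho}, every semidefinite relaxation with all values at least $\delta$ has size
\[\Omega\big(k^{d(w-1)/(w+d)}/(\log k)^{hw}\big).\]
By~\eqref{eq:w}, this exceeds $k^{d-\varepsilon}$ when $k$ is large enough.
\end{proof}

\section{Conclusion and Future Work}

We have shown that, for every fixed $d\geq2$, the enumeration of faces in~\cite{BMV} is worst-case optimal among relaxations whose regions depend only on the hyperplanes. It is optimal up to a constant factor for relaxations of bounded width, and its exponent is optimal for semidefinite relaxations.

We do not know whether the $\varepsilon$ in Theorem~\ref{thm:sdp} can be removed. In particular, it is open whether the instances of Section~\ref{sec:main} have semidefinite relaxations of size $o(k^d)$ with all values bounded below by a positive constant. Our planar construction uses five directions, and it would be interesting to know whether three or four already force linear programs of size $\Omega(k^2)$. Finally, our bounds do not cover methods that choose their regions after seeing the costs, such as branch-and-cut.

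\end{document}
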